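\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,framed,url}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\tlo}{t_{\min}}
\newcommand{\thi}{t_{\max}}
\newcommand{\bs}{\mathbf{s}}

\title{A Short Proof of Exact Pricing for the\\ Joint Routing and Speed Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When vehicle speeds are decision variables, the fuel cost of a partial route depends on how the route continues. Fukasawa, He, Santos, and Song showed that the resulting pricing problem can still be solved exactly by a labeling algorithm, with three labels per extension and a dominance rule that can be checked in closed form. We give a short, self-contained proof of this result. One identity for the fuel saved per unit of extra time yields both the structure of optimal speeds and the dominance test. The case analysis of the original test is replaced by a single statement: two labels need only be compared at three points in time. The proof uses no derivatives and applies to every convex fuel consumption function.
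\end{abstract}

\section{Introduction}
A ship or a truck can save fuel by slowing down, as long as it still meets the time windows of its customers. The joint routing and speed optimization problem (JRSP) asks for the routes and the speeds of least total fuel cost. It was introduced by \citet{FHSS16}, referred to below as FHSS, who solve it by branch-cut-and-price. The difficulty lies in the pricing problem. A deadline near the end of a route can change the best speed near its beginning, so the cost of a partial route is not a single number. The main result of FHSS, which they state as their Propositions 1--5, overcomes this difficulty.

\begin{framed}
\noindent An optimal speed vector changes speed only at customers served at an endpoint of their time window. The pricing problem is solved exactly by an algorithm that creates at most three labels per extension and discards dominated labels. The time and cost conditions for dominance can be decided by a bounded number of explicit comparisons.
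\end{framed}

The original proof takes speed as its variable. The first assertion is proved by an explicit perturbation of two speeds, with separate estimates for cost and for travel time. The dominance test is split into four cases. The last of these has three subcases, and it relies on two auxiliary propositions and on two lemmas obtained by differentiating a composite function. We take time as the variable instead. Our contributions are the following.
\begin{itemize}
\item We derive the whole result from one elementary lemma: an extra unit of time saves more fuel on a faster stretch than on a slower one, whatever their lengths.
\item We replace all cases of the dominance test by one three-point test, proved by one extremal argument. The formulas of FHSS can be read off from it.
\item We remove the assumptions that the fuel function is differentiable and strictly convex.
\end{itemize}

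One point of interpretation should be made at the outset. FHSS identify the cost of every completed label with the cost of the column that it defines, in their Proposition 2 and again when they define and prove dominance. The two costs can differ. We therefore work with the costs that the algorithm computes, and prove that the two agree at an optimum, which is all that exact pricing requires. Appendix~\ref{app:cost} gives counterexamples to the literal statements and determines exactly when the two costs are equal.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:problem} sets up the problem and proves the lemma. Sections~\ref{sec:label} and~\ref{sec:dom} treat the labeling algorithm and the dominance rule, and Section~\ref{sec:concl} concludes. The appendices only compare our statements with those of FHSS and are not used in the proof.

\section{Literature Review}\label{sec:lit}

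\subsection{Speed optimization on a fixed route}
\citet{Norstad11} give a recursive algorithm for the optimal speeds on a fixed route, and \citet{Hvattum13} prove it correct. \citet{He17} allow a different cost function on each arc. \citet{SU20} treat the problem as the allocation of travel time among arcs. They use the fact that, for any convex cost, the one-sided marginal costs of time on an arc depend only on the time per unit distance. Our Lemma~\ref{lem:rate} is a finite-difference form of this known principle, and its use in Proposition~\ref{prop:speed} is the standard exchange argument of resource allocation. Its differential form, that $v^2f'(v)$ is increasing, also appears inside the proof of Lemma 1 of FHSS.

\subsection{Labeling algorithms with speed decisions}
The labels, the dominance rule, the splicing argument behind that rule, and the critical speed $v^*$ below are all due to FHSS. We follow the numbering of their 2016 preprint; the journal version is \citet{FHSS18}. \citet{SB} develop a different branch-and-price algorithm for strictly convex costs, with its own dominance rule. Viewing a label as a cost function of time is a familiar device. In particular, \citet{Baum20} test dominance between functions of this kind, of a specific parametric form, in route planning for electric vehicles. What we add is the observation that, in this view, the exchange principle alone gives the complete test of FHSS, without derivatives and without distinguishing types of labels.

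\section{Problem Description and Formulation}\label{sec:problem}

\subsection{Problem description}
The network has a depot $0$ and customers $1,\dots,n$. Arc $(i,j)$ has length $d_{ij}>0$. Vertex $i$ has a time window $[a_i,b_i]$ and a service duration $\tau_i\ge0$, with $\tau_0=0$. Customers have nonnegative demands, and vehicles have capacity $Q$. Speeds lie in $[l,u]$, and a unit of distance driven at speed $v$ costs $f(v)$.

\begin{assumption}\label{as:f}
We have $0<l\le u$, and $f$ is continuous, convex, and strictly increasing on $[l,u]$.
\end{assumption}

\begin{remark}
This loses no generality for any convex $f$ on $(0,\infty)$. No speed below $\min d_{ij}/\max b_i$ is feasible, so we may take $l>0$. Since waiting is free, we may then raise $l$ to the largest minimizer of $f$ on $[l,u]$ without changing any optimal cost. FHSS make the same normalization for their strictly convex $f$.
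\end{remark}

A walk $P=(i_0,\dots,i_m)$ with $i_0=0$ has a total demand $q(P)$ and a set $M(P)$ of customers that may not be visited next. This set is initially empty. A step from $i$ to $j$ turns it into $M\cup\{j\}$, $\{j\}$, or $\{i,j\}$, according to whether one uses elementary routes, q-routes, or 2-cycle-free q-routes. A step to a customer $j$ is \emph{allowed} if $j\notin M(P)$ and the total demand remains at most $Q$. A \emph{route} consists of one or more allowed steps followed by a return to the depot. We write $\oplus$ for the concatenation of walks.

\begin{definition}
A \emph{schedule} on $P$ consists of speeds $v_1,\dots,v_m\in[l,u]$ and times $t_0=0,t_1,\dots,t_m$ such that
\begin{equation}\label{eq:sched}
t_k\ge t_{k-1}+\tau_{i_{k-1}}+\frac{d_{i_{k-1}i_k}}{v_k},\qquad a_{i_k}\le t_k\le b_{i_k},\qquad k=1,\dots,m.
\end{equation}
Its cost is $\sum_k d_{i_{k-1}i_k}f(v_k)$. Customer $i_k$ is \emph{active} if $t_k\in\{a_{i_k},b_{i_k}\}$.
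\end{definition}

A route $r$ is \emph{feasible} if it has a schedule. By compactness it then has an optimal one, whose cost we denote by $c_r$. Every arc takes time at least $\min d_{ij}/u$, so only finitely many walks have schedules. We assume that some route is feasible.

\subsection{The pricing problem}
A column $(r,I,\bs)$ in the set partitioning formulation of FHSS consists of a route $r$, a set $I$ of customer positions on $r$, and times $s_k\in\{a_{i_k},b_{i_k}\}$ for $k\in I$. Its cost $c_{r,I,\bs}$ is the least cost of a schedule on $r$ with $t_k=s_k$ for all $k\in I$, or $+\infty$ if there is none. Thus $c_{r,I,\bs}\ge c_r$, with equality for $I=\emptyset$.

Let each arc carry an arbitrary real dual value, and let $\mu(P)$ be the sum of these values along $P$. This covers the duals of the customer and fleet constraints, as well as those of cuts and branching constraints on arcs. The \emph{reduced cost} of a schedule or column on $P$ is its cost minus $\mu(P)$. The pricing problem is
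\begin{equation}\label{eq:pricing}
\min_{(r,I,\bs)}\{c_{r,I,\bs}-\mu(r)\}=\min_{r\text{ feasible}}\{c_r-\mu(r)\}.
\end{equation}

\subsection{Exchanging time for fuel}
A stretch of length $D>0$ driven at constant speed $v$ takes time $D/v$ and costs $Df(v)$. For distinct $v,x\in[l,u]$, define
\[
\rho(v,x)=vx\,\frac{f(v)-f(x)}{v-x}.
\]

\begin{lemma}\label{lem:rate}
If changing the speed on a stretch from $v$ to $x$ changes its travel time by $\varepsilon$, then it changes its cost by $-\varepsilon\rho(v,x)$. Moreover, $\rho(v,x)<\rho(v',x')$ whenever $\max\{v,x\}<\min\{v',x'\}$.
\end{lemma}
\begin{proof}
We have $\varepsilon=D(v-x)/(vx)$, so $-\varepsilon\rho(v,x)=Df(x)-Df(v)$. The second claim holds because $0<vx<v'x'$ and the chord slopes of $f$ are positive and nondecreasing from left to right.
\end{proof}

\begin{proposition}\label{prop:speed}
In every optimal schedule on a route, the arcs entering and leaving a non-active customer have the same speed.
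\end{proposition}
\begin{proof}
Suppose that the two speeds differ at a non-active customer $i_k$. Transfer a small amount $\varepsilon>0$ of travel time from the slower arc to the faster one, and shift $t_k$ accordingly. The two speeds move toward each other and $t_k$ stays in its window, so we still have a schedule. By Lemma~\ref{lem:rate}, the saving on the faster arc exceeds the extra cost on the slower arc. This contradicts optimality.
\end{proof}

\section{The Labeling Algorithm}\label{sec:label}

\subsection{Label definition}
A label consists of a walk $P$ and a tuple $(F,\sigma,D,S)$, where $S\subseteq[l,u]$ is a nonempty closed interval. An initial part of $P$ has fixed speeds and cost $F$. The rest of $P$, the \emph{open segment}, has length $D\ge0$ and is driven without waiting at a common speed $v\in S$ that is still to be chosen. For each $v\in S$, the label \emph{represents} a schedule on $P$ that finishes serving the last vertex at time $T(v)$ and costs $C(v)$, where
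\[
T(v)=\sigma+D/v,\qquad C(v)=F+Df(v).
\]
In the notation of FHSS, $F=F_{\text{speed}}$, $\sigma=s+\Gamma$, and $S=S_v$.

\subsection{Label initialization and extension}
The initial label has the walk $(0)$ and the tuple $(0,0,0,[l,u])$. Consider an allowed step from the last vertex $i$ of a label to a customer $j$. Put $D'=D+d_{ij}$, and let $A(v)=\sigma+D'/v$ be the arrival time at $j$. The label has three children on $P\oplus(i,j)$:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Child & Tuple & Choice of speed\\
\hline
early & $(F+D'f(v),\ a_j+\tau_j,\ 0,\ [l,u])$ & the least $v\in S$ with $A(v)\le a_j$\\
late & $(F+D'f(v),\ b_j+\tau_j,\ 0,\ [l,u])$ & the $v\in S$ with $A(v)=b_j$\\
seamless & $(F,\ \sigma+\tau_j,\ D',\ S')$ & $S'=\{v\in S: a_j\le A(v)\le b_j\}$\\
\hline
\end{tabular}
\end{center}
A child is omitted if no speed qualifies. The early and late children close the open segment and serve $j$ at time $a_j$ and $b_j$, respectively.\footnote{The attributes $D$ and $\Gamma$ restart at an active customer, as the definitions in Section 4.1 of FHSS require. Their Table 1 does not display this reset.}

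\subsection{Label termination}
To terminate a label that ends at a customer, define $D'$ and $A$ as above with $j=0$, and close the open segment at the least $v\in S$ with $A(v)\le b_0$, if there is one. The terminated label $L$ represents one schedule on a route $r$, of cost $c_L=F+D'f(v)$. Its early and late steps define a column $(r,I,\bs)$. By construction, its schedule begins with a schedule represented by each of its ancestors.

\begin{proposition}\label{prop:label}
Every terminated label satisfies $c_L\ge c_{r,I,\bs}\ge c_r$. Every feasible route has a terminated label for which both inequalities are equalities.
\end{proposition}
\begin{proof}
The inequalities hold because the schedule of $L$ has $t_k=s_k$ for $k\in I$. Now take an optimal schedule on $r$ and, keeping its speeds, make each $t_k$ in turn as small as \eqref{eq:sched} permits. The schedule remains optimal, and it waits at $i_k$ only if $t_k=a_{i_k}$.

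Follow $r$ from the initial label. Choose the early child if $t_k=a_{i_k}$, the late child if $t_k=b_{i_k}>a_{i_k}$, and the seamless child otherwise. On each resulting segment, the schedule has a single speed by Proposition~\ref{prop:speed}, and it does not wait at intermediate customers. This speed therefore stays in $S$ and satisfies the condition on $A(v)$ for closing the segment. Hence all the chosen labels exist. Each segment is closed at the least qualifying speed, so $c_L\le c_r$.
\end{proof}

\section{Dominance Rules}\label{sec:dom}
We distinguish the data of two non-terminated labels $L^1$ and $L^2$ by superscripts.

\begin{definition}[FHSS]\label{def:dom}
Label $L^1$ \emph{dominates} label $L^2$ if
\begin{enumerate}
\item[(a)] $P^1$ and $P^2$ end at the same vertex, $M(P^1)\subseteq M(P^2)$, and $q(P^1)\le q(P^2)$;
\item[(b)] every $v_2\in S^2$ admits a $v_1\in S^1$ with
\[
T^1(v_1)\le T^2(v_2)\qquad\text{and}\qquad C^1(v_1)-\mu(P^1)<C^2(v_2)-\mu(P^2).
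\]
\end{enumerate}
\end{definition}

\subsection{Validity of the rule}
\begin{proposition}\label{prop:dom}
Let $L^1$ dominate $L^2$. Suppose that a schedule on a route $P^2\oplus P$ begins with a schedule represented by $L^2$. Then this beginning can be replaced by a schedule represented by $L^1$, giving a schedule on the route $P^1\oplus P$ with strictly smaller reduced cost.
\end{proposition}
\begin{proof}
Condition (a) is preserved when both walks take the same step, so $P^1\oplus P$ is a route. Let $v_2\in S^2$ give the beginning of the schedule, and use the speed $v_1$ supplied by (b). The first inequality in (b) keeps the speeds and times on the rest of the route feasible. The second lowers the reduced cost.
\end{proof}

\subsection{Checking the rule}
For a label with $S=[v^{\min},v^{\max}]$, the possible finishing times form the interval $J=[\tlo,\thi]=[T(v^{\max}),T(v^{\min})]$. Let $G(t)$ be the least reduced cost of a represented schedule that finishes by time $t$. The slowest speed that finishes in time is the cheapest, so
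\begin{equation}\label{eq:G}
G(t)=F-\mu(P)+
\begin{cases}
+\infty, & t<\tlo,\\
Df\bigl(D/(t-\sigma)\bigr), & \tlo\le t<\thi,\\
Df(v^{\min}), & t\ge\thi.
\end{cases}
\end{equation}
If $D=0$, then $J$ is a single point and the middle range is empty. In all cases, $G$ is continuous and nonincreasing on $[\tlo,\infty)$, and $G(T(v))=C(v)-\mu(P)$ for $v\in S$. Condition (b) therefore says exactly that
\[
\Delta(t):=G^1(t)-G^2(t)<0\qquad\text{for all }t\in J^2.
\]

Let $X$ consist of the endpoints of $S^2$, together with the speed
\[
v^*=\frac{D^1-D^2}{\sigma^2-\sigma^1}
\]
if $\sigma^1\ne\sigma^2$ and $v^*\in S^2$.

\begin{proposition}\label{prop:test}
The maximum of $\Delta$ over $J^2$ is attained at $T^2(v)$ for some $v\in X$. Hence condition (b) holds if and only if $G^1<G^2$ at these at most three times.
\end{proposition}
\begin{proof}
If $\tlo^2<\tlo^1$, then $\Delta(\tlo^2)=+\infty$ and we are done. Otherwise $\Delta$ is continuous on $J^2$. Let $t$ be its \emph{latest} maximizer. We may assume that $t$ is not an endpoint of $J^2$. Then $t<\thi^1$, because from $\thi^1$ onward $G^1$ is constant and $\Delta$ is nondecreasing. So $t$ is interior to both $J^1$ and $J^2$. Near $t$, each $G^k$ is thus a constant plus the cost of a stretch of length $D^k>0$, whose speed for finishing at time $t$ is $v_k=D^k/(t-\sigma^k)$.

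For small $\varepsilon\ne0$, let $x_k$ be the speed for finishing at time $t+\varepsilon$. Lemma~\ref{lem:rate} gives
\[
\Delta(t+\varepsilon)-\Delta(t)=\varepsilon\bigl(\rho(v_2,x_2)-\rho(v_1,x_1)\bigr).
\]
If $v_1\ne v_2$, the lemma makes this positive for small $\varepsilon$ with the sign of $v_2-v_1$, which is impossible. Hence $v_1=v_2=:v$, and $\sigma^1+D^1/v=t=\sigma^2+D^2/v$. If $\sigma^1=\sigma^2$, then $D^1=D^2$ and $\Delta$ is constant near $t$, so $t$ is not the latest maximizer. Therefore $\sigma^1\ne\sigma^2$, $v=v^*\in S^2$, and $t=T^2(v^*)$.
\end{proof}

\begin{remark}
Propositions~\ref{prop:speed} and~\ref{prop:test} rest on the same fact. Unequal speeds put different prices on time, so an extremum at which time can move freely forces equal speeds. The first proposition applies this to two consecutive arcs, and the second to two competing labels.
\end{remark}

We can now complete the proof of the main result.

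\begin{theorem}[FHSS, for convex $f$]\label{thm:main}
Under Assumption~\ref{as:f}, run the labeling algorithm, discarding any dominated labels in any order. The algorithm is finite. Any terminated label that minimizes $c_L-\mu(r)$ among those generated defines an optimal column of \eqref{eq:pricing}, of cost $c_L$. Condition (b) of the dominance rule is decided by at most three comparisons of values of \eqref{eq:G}.
\end{theorem}
\begin{proof}
Finitely many walks have schedules, and each carries finitely many labels. By Proposition~\ref{prop:label}, the algorithm without discarding produces a terminated label $L^*$ whose schedule has the least reduced cost among all schedules on all routes. By Proposition~\ref{prop:dom}, no ancestor of $L^*$ is dominated. So $L^*$ is produced in every run. Every minimizing label $L$ therefore attains the optimal value of \eqref{eq:pricing}, which forces equality in $c_L\ge c_{r,I,\bs}\ge c_r$. The last assertion is Proposition~\ref{prop:test}.
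\end{proof}

\section{Conclusion}\label{sec:concl}
We proved the exactness of the pricing algorithm of FHSS, together with its closed-form dominance test, from one identity relating time and fuel. All types of labels are handled by the same three comparisons. Since only convexity is used, the algorithm also applies to piecewise linear fuel curves. The argument does need a fuel function and speed limits that are common to all arcs, as in the original result.

\appendix

\section{The explicit formulas of FHSS}\label{app:formulas}
By \eqref{eq:G}, the time inequality in (b) can be met for every $v_2\in S^2$ exactly when $\tlo^1\le\tlo^2$. This is Proposition 4 of FHSS. Assume that it holds.

Their Cases 1--3 are those with $D^1D^2=0$. Then $J^2$ is a single point or $G^1$ is constant on $J^2$, so the comparison at $\thi^2$ suffices. This comparison includes the dual terms, which their Case 1 leaves out.

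In their Case 4 we have $D^1,D^2>0$. Write $S^k=[v_k^{\min},v_k^{\max}]$ and put
\[
\beta(v)=\frac{D^1}{T^2(v)-\sigma^1},\qquad H(v)=C^1(\beta(v))-C^2(v),\qquad Z=C^1(v_1^{\min})-C^2(v_2^{\min}).
\]
Their Proposition 5 evaluates $z^*=\max_{v\in S^2}\psi(v)$, where $\psi(v)=\Delta(T^2(v))+\mu(P^1)-\mu(P^2)$. By \eqref{eq:G}, we have $\psi(v)=H(v)$ if $T^2(v)\le\thi^1$, and $\psi(v)\le\psi(v_2^{\min})=Z$ if $T^2(v)\ge\thi^1$. Proposition~\ref{prop:test} now gives
\[
z^*=\max_{v\in X}
\begin{cases}
H(v), & T^2(v)<\thi^1,\\
Z, & T^2(v)\ge\thi^1.
\end{cases}
\]
Their three subcases are those in which the first line applies to neither, one, or both of the endpoints of $S^2$. When $T^2(v^*)=\thi^1$ they may also list $H(v^*)$, which is then at most $Z$.

\section{Label costs and column costs}\label{app:cost}
Let $f(v)=1+(v-1)^2$ on $[1,3]$, and use elementary routes. Take two customers, all distances equal to $2$, zero service durations, and ample capacity. Customer $1$ has the window $[0,1]$. Customer $2$ and the depot have the window $[0,10]$.

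On the route $(0,1,0)$, the seamless label has $S=[2,3]$ and terminates with $c_L=4f(2)=8$. Its column has $I=\emptyset$ and costs $2f(2)+2f(1)=6$. So the equality $c_L=c_{r,I,\bs}$ in Proposition 2 of FHSS does not hold for every label.

The same distinction affects their Definition 5, on which their Proposition 3 depends. Give the arcs entering customer $1$ the dual value $5$, and all other arcs the value $0$. Let $L^1$ and $L^2$ be the labels on $(0,2)$ and $(0,1,2)$ that use only seamless steps. Then $L^1$ dominates $L^2$, since for $v_2\in[2,3]$ the speed $v_1=v_2/2$ gives the same finishing time and
\[
2f(v_1)\le 2.5<3\le4f(v_2)-5.
\]
Driving $(0,1,2,0)$ at speed $3$ completes $L^2$ with no active customer. The corresponding column has reduced cost $3$, while every column on $(0,2,0)$ has reduced cost at least $4$. So the comparison must be made with schedules that begin as $L^2$ prescribes. This is the comparison carried out in the proof given by FHSS and in our Proposition~\ref{prop:dom}.

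The two costs agree in exactly the following situation. Say that a segment of a terminated label has \emph{slack} if it reaches its last vertex strictly before the prescribed time $s_k$, or strictly before $b_0$ in the case of the final segment.

\begin{proposition}
A terminated label has $c_L=c_{r,I,\bs}$ if and only if each of its segments with slack is driven at speed $l$.
\end{proposition}
\begin{proof}
If a segment has slack and a speed above $l$, then slowing its last arc slightly gives a cheaper schedule for the same column.

Conversely, a segment driven at speed $l$ cannot be made cheaper. Consider a segment without slack, of length $D$ and speed $v$, whose arcs have lengths $\lambda_kD$. Any schedule for the same column drives these arcs at speeds $x_k$ with $\sum_k\lambda_k/x_k\le1/v$. The arithmetic mean is at least the harmonic mean, so $\sum_k\lambda_kx_k\ge v$. Convexity and monotonicity then give $D\sum_k\lambda_kf(x_k)\ge Df(v)$. Summing over the segments yields $c_{r,I,\bs}\ge c_L$, and Proposition~\ref{prop:label} gives the reverse inequality.
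\end{proof}

\end{document}
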